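# UNIVERSAL VARIANCE REDUCTION BY KERNEL SMOOTHING CHARACTERIZES THE NORMAL LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel smoothing is known to lower the asymptotic variance of certain statistical functionals when the bandwidth is small enough. We determine when one smoothing, with a fixed bandwidth, improves a whole class of functionals. At a normal law, the uniform, Epanechnikov, biweight and triweight kernels strictly lower the asymptotic variance of every nonzero L-functional whose weights vanish near 0 and 1, at every bandwidth. No other law with a positive continuous density on an interval has this property, even for one bandwidth. The proof rests on a contraction inequality for conditional expectations in the Gaussian Sobolev space. At a normal law and with a normal kernel, the reduction extends to all differentiable affine equivariant location functionals with bounded influence, and it has an exact finite-sample counterpart. For smooth laws whose log-density has second derivative between two negative constants, we identify the variable bandwidth that restores the reduction.

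**2000 AMS Mathematics Subject Classification:** Primary: 62F12; Secondary: 62E10, 62G20, 62G35, 60E15.

**Key words and phrases:** Smoothing; variance reduction; L-functionals; characterization of the normal law; Stein kernel; robustness.

## 1. INTRODUCTION

A functional $T(F)$ can be estimated by $T(\hat F_n)$, where $\hat F_n$ is the empirical distribution function, or by $T(\hat F_n*K_h)$, where $K_h$ is a kernel distribution with bandwidth $h$. For quantiles, the benefits of smoothing have been studied since [18], [1] and [10]; see [11] for quantile regression. In those papers the amount of smoothing tends to zero, and the gain is of lower order than the variance.

Fernholz [12], [13] related the gain to the shape of the influence function. Kozek [15] examined smoothed quantiles with $h$ fixed. Kozek and Jersky [16] expanded the asymptotic variance of a general smoothed functional at $h=0$, and found that jumps of the influence function give a reduction of order $h$.

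Such an expansion concerns one functional and an unspecified interval of bandwidths. Moreover, Theorems 3.3 and 3.4 of [16], which treat continuous influence functions, assume that the influence functions at $F$ and $F*K_h$ coincide. Symmetry does not ensure this: the clipping points of a trimmed mean move, and so does the normalizing constant of an M-functional. For example, the score $\tanh(x/2)$ has the shape required in Theorem 3.4 of [16]. It is efficient at the logistic law, so smoothing cannot lower its variance there.

We ask when variance reduction is a property of the smoothing itself, valid whatever the functional and the bandwidth. The main result, Theorems 3.1 and 3.2, answers this for L-functionals with weights supported in a compact subset of $(0,1)$. Let the kernel be proportional to $(1-z^2)^r$ on $(-1,1)$, with $r\ge0$, and let $F$ have a positive continuous density on an interval.

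- If $F$ is normal, every bandwidth lowers the variance of every such nonzero functional.
- If $F$ is not normal, every bandwidth raises the variance of one of them, which can be chosen with nonnegative weights.

The first statement is the harder one. Smoothing changes the shape of the law and spreads its quantiles apart, which tends to increase their variances. We must show that this loss is always outweighed. There is no uniform margin, since the mean is a limit of these functionals and its variance is unchanged.

Three shorter results complete the picture. At a normal law, a normal kernel improves every differentiable affine equivariant location functional with bounded influence, at an explicit cost in robustness. Averaging over normal perturbations does the same for nonlinear, square integrable equivariant estimators at every sample size. For smooth densities $f$ with $-(\log f)''$ bounded above and away from zero, a smoothing with local bandwidth proportional to $(-(\log f)'')^{-1/2}$ takes the place of convolution.

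The closest earlier idea is the transparent kernel of Basu and Lindsay [3]. They observed that normal smoothing of a normal model does not destroy the efficiency of minimum disparity estimators. Our concern is its effect on all the inefficient estimators. The last step of our converse belongs to the tradition of characterizing laws by optimality of the mean, cf. [14] and [5]. To our knowledge, the simultaneous reduction and its converse are new.

Section 2 fixes the notation. Section 3 treats L-functionals, and Section 4 treats general equivariant estimators. The contraction inequality behind the main theorem is proved in the Appendix.

## 2. PRELIMINARIES

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A law is *regular* if it has a density which is positive and continuous on an open interval and zero elsewhere. A *kernel* is a regular law $K$ with a bounded density $k$, and $K_h(x)=K(x/h)$. If $F$ is regular, so is $F*K_h$.

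**2.1. Differentiable functionals.** We call $T$ *differentiable* at a regular law $F$ if two conditions hold. First, $T$ is Hadamard differentiable at $F$ in the uniform norm, tangentially to the continuous functions vanishing at $\pm\infty$. Second, in absolutely continuous directions $H$ of bounded variation the derivative is $\int\psi\,dH$, where $\psi$ is bounded and $\int\psi\,dF=0$.

The function $\psi=IF_{T,F}$ is the influence function. By the delta method, $\sqrt n\,(T(\hat F_n)-T(F))$ is asymptotically normal with variance
$$\sigma_T^2(F)=\int\psi^2\,dF .$$

Put $T_h(F)=T(F*K_h)$. If $T$ is differentiable at $F*K_h$, the chain rule shows that $T_h$ is differentiable at $F$, with (cf. [12])
$$IF_{T_h,F}(x)=E\,IF_{T,F*K_h}(x+Z),\qquad Z\sim K_h. \tag{2.1}$$

We call $T$ *equivariant* if the transformation $X\mapsto aX+b$ changes its value to $aT+b$, for all real $a\ne0$ and $b$.

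**2.2. Smoothed L-functionals.** Let $Q_F(u)$ be the midpoint of the interval of $u$-quantiles of $F$. Throughout the paper an *L-functional* is
$$T(F)=\int Q_F(u)\,\mu(du),$$
where $\mu$ is a nonzero finite signed measure with compact support in $(0,1)$. Examples are quantiles, interquantile ranges, and trimmed and Winsorized means.

Such a functional is differentiable at every regular law ([20], Chapter 21). Let $f$ and $g$ be the densities of $F$ and $G=F*K_h$. Then
$$IF_{T,F}(x)=\int\frac{u-\mathbf 1\{x\le Q_F(u)\}}{f(Q_F(u))}\,\mu(du), \tag{2.2}$$
$$IF_{T_h,F}(x)=\int\frac{u-K_h(Q_G(u)-x)}{g(Q_G(u))}\,\mu(du). \tag{2.3}$$

Suppose that $F$ is symmetric, $K$ is symmetric about zero and $\mu$ is symmetric about $1/2$. Then $T_h(F)=T(F)$, so smoothing introduces no asymptotic bias. In other cases each variance refers to fluctuations about the value of its own functional.

## 3. SIMULTANEOUS REDUCTION OF THE ASYMPTOTIC VARIANCES

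The class of kernels $\mathcal K$ is specified in Definition 5.1. It is closed under changes of scale and contains
$$k(z)\propto(1-z^2)^r\,\mathbf 1\{|z|<1\},\qquad r\ge0. \tag{3.1}$$
The values $r=0,1,2,3$ give the uniform, Epanechnikov, biweight and triweight kernels.

**THEOREM 3.1.** *Let $F$ be normal and $K\in\mathcal K$. For every $h>0$ and every L-functional $T$,*
$$\sigma^2_{T_h}(F)<\sigma^2_T(F).$$

**Proof.** By a change of location and scale we may take $F=\Phi$. Let $X\sim\Phi$ and $Z\sim K_h$ be independent, and put $W=X+Z$. Norms below are those of $L^2(\Phi)$.

For a bounded $C^1$ function $\xi$ with $\xi'\in L^2(\Phi)$, put $D\xi(x)=x\xi(x)-\xi'(x)$. Integration by parts gives
$$\int_x^\infty D\xi\,d\Phi=\xi(x)\varphi(x),\qquad \|D\xi\|^2=\|\xi\|^2+\|\xi'\|^2. \tag{3.2}$$

Let $\psi$ and $\psi_h$ be the functions (2.2) and (2.3). The function $\psi_h$ is bounded, continuous and centered. Define
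$$\xi(x)=\frac1{\varphi(x)}\int_x^\infty\psi_h\,d\Phi .$$
Then $D\xi=\psi_h$. The bound $|\xi(x)|\le\sup|\psi_h|\,\Phi(-|x|)/\varphi(x)$ shows that $\xi$ and $x\xi(x)$ are bounded, and hence so is $\xi'$. Put
$$\eta(w)=E[\xi(X)\mid W=w],\qquad \tilde\xi(y)=\eta\big(Q_G(\Phi(y))\big).$$
By Theorem 5.1, $\tilde\xi$ is a bounded $C^1$ function with $\|\tilde\xi\|\le\|\xi\|$ and $\|\tilde\xi'\|\le\|\xi'\|$. Therefore
$$\|D\tilde\xi\|\le\|D\xi\|=\|\psi_h\|. \tag{3.3}$$
By the same theorem, the inequality is strict unless $\xi$ is constant.

Let $k_h$ be the density of $K_h$. Integrating by parts in (2.3), we obtain
$$\|\psi_h\|^2=\int\psi_h\,D\xi\,d\Phi=\int\frac{E[\xi(X)k_h(Q_G(u)-X)]}{g(Q_G(u))}\,\mu(du)=\int\tilde\xi(\Phi^{-1}(u))\,\mu(du).$$
By (2.2) and the first identity in (3.2), the last integral equals $\int\psi\,D\tilde\xi\,d\Phi$. Thus
$$\|\psi_h\|^2\le\|\psi\|\,\|D\tilde\xi\| .$$

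If $\xi$ is not constant, the strict form of (3.3) gives $\|\psi_h\|<\|\psi\|$. If $\xi$ is constant, then $\psi_h(x)=\xi x$ is bounded and so vanishes. In that case the conclusion still holds, because $\mu\ne0$ implies that $\psi$ is not almost everywhere constant. ∎

Taking $\mu$ with finite support shows that the whole covariance matrix decreases. For any distinct levels $u_1,\dots,u_m$, the asymptotic covariance matrix of the sample quantiles exceeds that of the smoothed quantiles by a positive definite matrix.

The converse needs no moment condition on $F$ and no shape condition on $K$.

**THEOREM 3.2.** *Let $F$ be a regular law which is not normal, let $K$ be any kernel, and let $h>0$. There is a bounded probability density $J$ with compact support in $(0,1)$ such that the L-functional with $\mu(du)=J(u)\,du$ satisfies*
$$\sigma^2_{T_h}(F)>\sigma^2_T(F).$$
*If $F$ and $K$ are symmetric, $J$ can be taken symmetric about $1/2$.*

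**Proof.** Let $X\sim F$ and $Z\sim K_h$ be independent, so that $W=X+Z\sim G$. For bounded measurable $J\ge0$ put
$$\mathcal V(J)=\iint\big(F(x\wedge y)-F(x)F(y)\big)J(F(x))J(F(y))\,dx\,dy\in[0,\infty].$$
By Hoeffding's covariance formula, $\mathcal V(J)$ is the variance under $F$ of a primitive of $J\circ F$. Define an operator $A$ on bounded functions on $(0,1)$ by
$$(AJ)(F(x))=E\,J(G(x+Z)).$$
It is positive, satisfies $A1=1$, and preserves integrals.

For compactly supported $J$, the functions (2.2) and (2.3) are primitives of $J\circ F$ and $(AJ)\circ F$ on the support of $F$. Hence
$$\sigma_T^2(F)=\mathcal V(J),\qquad\sigma^2_{T_h}(F)=\mathcal V(AJ).$$
Suppose that the assertion fails. Homogeneity and monotone convergence then give
$$\mathcal V(AJ)\le\mathcal V(J)\quad\text{for all bounded }J\ge0. \tag{3.4}$$

The set $\mathcal J=\{J:0\le J\le2,\ \int J=1\}$ is convex and weakly compact in $L^2(0,1)$, and $A\mathcal J\subset\mathcal J$. On $\mathcal J$, the function $\mathcal V$ is the supremum of the continuous convex functions $J\mapsto\mathcal V(J\mathbf 1_{[1/n,1-1/n]})$, so it is weakly lower semicontinuous. It is finite at $2\cdot\mathbf 1_{[1/4,3/4]}$. Being a variance, it is strictly convex where it is finite. It therefore has a unique minimizer $J_*$ in $\mathcal J$.

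By (3.4), $AJ_*=J_*$, that is,
$$E[J_*(G(W))\mid X]=J_*(F(X)).$$
Both $G(W)$ and $F(X)$ are uniform. The conditional expectation thus preserves the second moment, which forces $J_*(G(W))=J_*(F(X))$ almost surely. Every interior point of the support of $F$ has a neighborhood $U$ such that the density of $(X,W)$ is positive on $U\times U'$ for some open interval $U'$. Hence $J_*\circ F$ is almost everywhere constant on each such $U$. It follows that $J_*=1$.

In particular, $\operatorname{Var}X=\mathcal V(1)<\infty$. Put
$$M_F(x)=\int\big(F(x\wedge y)-F(x)F(y)\big)\,dy=E[(X-EX)\mathbf 1\{X>x\}].$$
If $R$ is bounded and $\int R=0$, then $1+\varepsilon R\in\mathcal J$ for small $\varepsilon$ of either sign. Minimality gives
$$\int M_F(x)R(F(x))\,dx=0 .$$
Therefore $M_F=cf$ on the interval where $f>0$, for a constant $c>0$. Differentiating, we get $cf'=-(x-EX)f$, so $f$ is proportional to a normal density on this interval. Since $M_F$ tends to zero at both ends of the interval, the interval is the whole line. Thus $F$ is normal, a contradiction.

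In the symmetric case, restrict $J$ and $R$ to functions symmetric about $1/2$. The operator $A$ preserves this symmetry and $M_F/f$ is symmetric, so the same proof applies. ∎

**COROLLARY 3.1.** *For a regular law $F$ and a kernel $K\in\mathcal K$, the following are equivalent:*

(i) *for some $h>0$, smoothing increases the asymptotic variance of no L-functional;*

(ii) *for every $h>0$, smoothing strictly decreases the asymptotic variance of every L-functional;*

(iii) *$F$ is normal.*

**REMARK 3.1.** Theorem 3.1 needs some condition on the kernel. Let symmetric kernels converge weakly to the law with mass $1/2$ at each of $\pm2$. With $h=1$, the variance of the smoothed median at $\Phi$ tends to $\Phi(-2)/(2\varphi(2)^2)\approx3.9$, which exceeds $\pi/2$. We do not know whether log-concavity of the kernel alone is sufficient. Nor does Theorem 3.1 assert monotonicity in $h$.

## 4. SMOOTHING OF EQUIVARIANT ESTIMATORS

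**4.1. The normal kernel.** We use Mehler's formula ([2], Section 2.7). If $Z$ is standard normal in $\mathbb R^n$, $H$ is a Hermite polynomial of total degree $j$ and $0<\rho\le1$, then
$$E\,H\big(\rho x+\sqrt{1-\rho^2}\,Z\big)=\rho^jH(x). \tag{4.1}$$
The maximal bias of $T$ under contamination is
$$B_T(\varepsilon)=\sup_H|T((1-\varepsilon)\Phi+\varepsilon H)|,$$
where the supremum is over all laws $H$.

**THEOREM 4.1.** *Let $K=\Phi$, and let $T$ be equivariant and differentiable at $\Phi$. There are numbers $c_j\ge0$, not all zero, such that*
$$\sigma^2_{T_h}(\Phi)=1+\sum_{j\ge1}\frac{c_j}{(1+h^2)^{2j}},\qquad h\ge0. \tag{4.2}$$
*In particular, the variance decreases strictly in $h$ to the Cramér–Rao bound. Moreover,*
$$\sigma^2_{T_h}(\Phi)-1\le\frac{\sigma^2_T(\Phi)-1}{(1+h^2)^2},\qquad B_{T_h}(\varepsilon)\le\sqrt{1+h^2}\,B_T(\varepsilon).$$

**Proof.** Let $\psi=IF_{T,\Phi}$. Equivariance under reflection makes $\psi$ odd. Equivariance under translation gives $\int x\psi\,d\Phi=1$. In orthonormal Hermite polynomials we therefore have
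$$\psi(x)=x+\sum_{j\ge1}a_jH_{2j+1}(x).$$
Some $a_j$ is nonzero, because $\psi$ is bounded.

Put $\rho=(1+h^2)^{-1/2}$. By equivariance under scaling, the influence function at $\Phi*K_h$ is $\rho^{-1}\psi(\rho x)$. Formulae (2.1) and (4.1) give
$$IF_{T_h,\Phi}(x)=x+\sum_{j\ge1}a_j\rho^{2j}H_{2j+1}(x).$$
This proves (4.2) with $c_j=a_j^2$, and the variance bound follows. Finally, convolution with $K_h$ followed by scaling by $\rho$ maps each $\varepsilon$-contamination of $\Phi$ to another one. This gives the bound on the bias. ∎

There is a finite-sample version, in which smoothing means averaging the estimator over perturbed samples. Consider the linear model $Y=L\beta+\sigma e$, where $L$ has full column rank and $e\sim N(0,I_n)$.

**THEOREM 4.2.** *Suppose that $\hat\beta(ay+Lb)=a\hat\beta(y)+b$ for all $a\neq0$, $b$ and $y$, and that $E|\hat\beta(e)|^2<\infty$. Put*
$$\hat\beta_h(Y)=E[\hat\beta(Y+hZ)\mid Y],$$
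*where $Z\sim N(0,I_n)$ is independent of $Y$. Then $\hat\beta_h$ is unbiased, and*
$$\operatorname{Cov}\hat\beta_h=\sigma^2\sum_{j\ge0}(1+h^2/\sigma^2)^{-2j}C_j$$
*with positive semidefinite matrices $C_j$ that do not depend on $\beta$, $\sigma$ or $h$. The mean square error decreases strictly in $h$ unless $\hat\beta$ is almost everywhere linear. In the location model, if $\hat\beta$ is symmetric in the observations, then $C_0=1/n$.*

**Proof.** The function $\hat\beta$ is odd, so its Hermite expansion is $\sum_{j\ge0}U_j$ with $U_j$ of degree $2j+1$. Put $\rho=\sigma/\sqrt{\sigma^2+h^2}$. Equivariance and (4.1) give
$$\hat\beta_h(Y)=\beta+\sigma\sum_{j\ge0}\rho^{2j}U_j(e).$$
The terms are centered and uncorrelated, so we take $C_j=\operatorname{Cov}U_j(e)$.

In the symmetric location case, the coefficients $E[e_i\hat\beta(e)]$ of $U_0$ are equal. Differentiating $E\hat\beta(e+Lb)=b$ at $b=0$ shows that they sum to one. Hence $U_0$ is the sample mean. ∎

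For the class of all equivariant functionals, the kernel is determined as well as the law.

**COROLLARY 4.1.** *Let $F$ be a symmetric regular law, $K$ a symmetric kernel and $h>0$. The inequality $\sigma^2_{T_h}(F)\le\sigma^2_T(F)$ holds for all equivariant $T$ differentiable at $F$ and $F*K_h$ if and only if both $F$ and $K$ are normal.*

**Proof.** Sufficiency follows from Theorem 4.1, and Theorem 3.2 shows that $F$ must be normal.

Suppose that $F$ is normal and $K$ is not. Characteristic functions show that the symmetric law $G=F*K_h$ is not normal. Hence some ratio $R$ of two symmetric interquantile ranges takes different values at $F$ and $G$.

Let $T_1$ be the median and $T_2$ the average of the two outer quartiles. Choose a smooth function $\chi$ equal to $0$ near $R(F)$ and to a constant $N$ near $R(G)$. The functional
$$T=T_1+\chi(R)(T_2-T_1),$$
with $T=T_1$ where $R$ is undefined, is equivariant and differentiable at $F$ and $G$. Its variance at $F$ does not depend on $N$.

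By (2.3), the derivative of the smoothed influence function of $T_2-T_1$ is a nontrivial finite linear combination of distinct translates of the kernel density. Such a combination is nonzero, as its Fourier transform near the origin shows. Thus $\sigma^2_{T_h}(F)\to\infty$ as $N\to\infty$. ∎

**4.2. A variable bandwidth for other laws.** Theorem 3.2 rules out convolution at a non-normal law. We now allow the bandwidth to depend on the point.

Call a positive $C^\infty$ function *moderate* if it is bounded away from zero and it and all its derivatives are bounded. Let $F$ have density $f=e^{-V}$ with $V''$ moderate. For moderate $a$, let $P_s$ be the diffusion semigroup with generator
$$\mathcal L\psi=f^{-1}(af\psi')'.$$
It is self-adjoint in $L^2(F)$, preserves $F$, and has Dirichlet form $\int a\psi'^2\,dF$; see [2]. For small $s$, it spreads an observation at $x$ with variance approximately $2sa(x)$. Diffusions of this kind are used for density estimation in [6].

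Let $T$ be translation equivariant and differentiable at $F$, with $T(F)=0$ and influence function $\psi$. Write $H^\circ$ for the law $H$ translated by $-T(H)$. Put $\lambda_s=\int V'\,P_s\psi\,dF$. When $\lambda_s\ne0$, define
$$T^{(s)}(H)=T(H)+\lambda_s^{-1}\,T(H^\circ P_s).$$
This functional is translation equivariant and agrees with $T$ on all translates of $F$.

**THEOREM 4.3.** *Under these assumptions the following hold.*

(i) *If $a=1/V''$, then $\lambda_s=e^{-s}$ for every such $T$. The variance $\sigma^2_{T^{(s)}}(F)$ decreases strictly in $s$, from $\sigma_T^2(F)$ to the Cramér–Rao bound. The influence function of $T^{(s)}$ is bounded by $e^s\sup|\psi|$.*

(ii) *If $aV''$ is not constant, then for every $s>0$ there is such a $T$ with $\sigma^2_{T^{(s)}}(F)>\sigma_T^2(F)$.*

**Proof.** Norms and inner products are those of $L^2(F)$. Translation equivariance gives $\langle\psi,V'\rangle=1$.

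The centering map has derivative $\Delta\mapsto\Delta+f\,T'_F(\Delta)$ at $F$. A one-dimensional diffusion is stochastically monotone, so $H\mapsto HP_s$ is a contraction in the uniform norm. It preserves absolute continuity, and hence the tangent space of Section 2.1. The chain rule gives
$$IF_{T^{(s)},F}=\psi+\lambda_s^{-1}(P_s\psi-\lambda_s\psi)=P_s\psi/\lambda_s. \tag{4.3}$$

(i) We have $\mathcal LV'=-V'$, so $\lambda_s=e^{-s}$. The Brascamp–Lieb inequality [7] states that
$$\operatorname{Var}_F u\le\int u'^2/V''\,dF .$$
Hence the spectrum of $-\mathcal L$ on centered functions lies in $[1,\infty)$. This interpretation of the inequality is also used in [8].

The eigenvalue $1$ is simple. Indeed, for two eigenfunctions the Wronskian $af(u_1'u_2-u_1u_2')$ is constant and integrable, and so vanishes. By the spectral theorem,
$$\|e^sP_s\psi\|^2=\|V'\|^{-2}+\int_{(1,\infty)}e^{-2s(\ell-1)}\,\nu(d\ell)$$
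for a finite measure $\nu$. This measure is nonzero, because $\psi$ is bounded and $V'$ is not. The claims follow from this formula and (4.3).

(ii) Suppose that no variance is increased. Take the M-functionals whose scores are the functions $j\tanh(V'/j)$, centered under $F$. Their influence functions converge in $L^2(F)$ to $V'/\|V'\|^2$ as $j\to\infty$. Since $\langle P_sV',V'\rangle>0$, passing to the limit in (4.3) gives
$$\|P_sV'\|\,\|V'\|\le\langle P_sV',V'\rangle .$$
Thus $V'$ is an eigenfunction of $P_s$, and hence of $\mathcal L$. This means that $(afV'')'=\kappa f'$ for a constant $\kappa$. Integrating from $-\infty$ gives $aV''=\kappa$, a contradiction. ∎

The bandwidth singled out by Theorem 4.3 is constant exactly when $F$ is normal.

## 5. APPENDIX

**DEFINITION 5.1.** The class $\mathcal K$ consists of the kernels with an even density $k$ which is positive and $C^2$ on a bounded interval $(-b,b)$, vanishes outside it, and satisfies two conditions:

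- $-(\log k)''$ is nonnegative and nondecreasing on $[0,b)$;
- the function $\tau(z)=k(z)^{-1}\int_z^b sk(s)\,ds$ is concave on $(-b,b)$.

The function $\tau$ is the Stein kernel of $K$, cf. [19]. Both conditions are invariant under changes of scale. They hold for (3.1), since there
$$-(\log k)''(z)=\frac{2r(1+z^2)}{(1-z^2)^2},\qquad\tau(z)=\frac{1-z^2}{2(r+1)} .$$

In the rest of the paper the bandwidth is absorbed into $K\in\mathcal K$. Let $X\sim\Phi$ and $Z\sim K$ be independent. Let $W=X+Z$ have distribution function $G$ and density $g$. A subscript $w$ denotes conditioning on $W=w$.

The conditional density of $Z$ is proportional to $k(z)e^{wz-z^2/2}$. It is log-concave, and for bounded $q$,
$$\frac d{dw}E_w\,q(Z)=\operatorname{Cov}_w(q(Z),Z). \tag{5.1}$$
Define the smooth functions
$$m(w)=E_wX=-\frac{g'(w)}{g(w)},\qquad v(w)=\operatorname{Var}_wZ,\qquad t(w)=E_w\tau(Z).$$
By (5.1), $m'=1-v$. The density $g$ is log-concave, being a convolution of log-concave densities, so $0<v\le1$. Also $t>0$.

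Conditioning on $Z$ gives $E[X\mathbf 1\{W>w\}]=g(w)$. Conditioning on $X$ gives $E[Z\mathbf 1\{W>w\}]=g(w)t(w)$. Therefore
$$M(w):=\int_w^\infty sg(s)\,ds=g(w)(1+t(w)). \tag{5.2}$$
Differentiating (5.2) yields $t'-m(1+t)=-w$. A second differentiation yields
$$t''-mt'=(1-v)t-v. \tag{5.3}$$

The monotonicity of $v$ in the next lemma is the one-variable GHS inequality of Ellis, Monroe and Newman [9]. We include a short proof.

**LEMMA 5.1.** *The functions $v$ and $t$ are even. On $[0,\infty)$, $v$ is nonincreasing and $t$ is strictly decreasing. Moreover,*
$$t'^2\le v\,t^2. \tag{5.4}$$

**Proof.** Evenness follows from symmetry. Fix $w\ge0$. Let $p$ be the conditional density of $Z$, and let $\nu\in[0,b)$ be its mean.

On $[0,b-\nu)$ the function $s\mapsto\log p(\nu+s)-\log p(\nu-s)$ vanishes at zero. It is concave by the first condition of Definition 5.1, because $|\nu-s|\le\nu+s$. For $s\ge b-\nu$ we have $p(\nu+s)=0$. Hence there is $s_0\ge0$ such that
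$$d(s)=p(\nu+s)-p(\nu-s)$$
is nonnegative on $(0,s_0)$ and nonpositive on $(s_0,\infty)$. Since $\int_0^\infty s\,d(s)\,ds=0$, we obtain
$$v'(w)=E_w(Z-\nu)^3=\int_0^\infty s(s^2-s_0^2)\,d(s)\,ds\le0 .$$

The function $\tau$ is even and concave, so it is nonincreasing in $|z|$. It is not constant, since $0<\tau(z)\le b(b-z)$ on $[0,b)$. As $E_w[Z\mid |Z|]=|Z|\tanh(w|Z|)$, we have for $w>0$
$$t'(w)=\operatorname{Cov}_w\big(\tau(|Z|),\,|Z|\tanh(w|Z|)\big)<0 .$$

Finally, put $S(s)=P_w(\tau(Z)>s)$. Marginals of log-concave functions are log-concave [17], so the concavity of $\tau$ makes $S$ log-concave. Since $S(0)=1$, this gives $S(s+s')\le S(s)S(s')$ for $s,s'\ge0$. Integrating over $s$ and $s'$, we get $E_w\tau(Z)^2\le2t^2$. Thus $\operatorname{Var}_w\tau(Z)\le t^2$. Inequality (5.4) follows from (5.1) and the Cauchy–Schwarz inequality. ∎

Let $I=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric function. It tends to zero at $0$ and $1$ and satisfies $II''=-1$, cf. [4]. The ratio $I(G(w))/g(w)$ is the factor by which smoothing spreads the quantiles near $w$. The next lemma bounds it.

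**LEMMA 5.2.** *For every real $w$,*
$$\Big(\frac{I(G(w))}{g(w)}\Big)^2(1-v(w))\le1+t(w). \tag{5.5}$$

**Proof.** Fix $w_1$ and write $t_1=t(w_1)$, $v_1=v(w_1)$. We may assume that $v_1<1$. Put
$$\alpha=\frac{1+v_1t_1}{1-v_1}\ge1,$$
and define a positive $C^1$ function $\chi$ on $[0,\infty)$ by
$$\chi(s)^2=\begin{cases}\alpha+s^2/t_1,&s\le t_1,\\ \alpha+2s-t_1,&s\ge t_1.\end{cases}$$
Then $\chi(t_1)^2=(1+t_1)/(1-v_1)$. Define $B$ on $(0,1)$ by
$$B(G(w))=g(w)\chi(t(w)).$$
It suffices to prove that $B\ge I$, since at $G(w_1)$ this is (5.5).

Below, $\chi$ and its derivatives are evaluated at $t=t(w)$. We have $B'(G(w))=\chi't'-m\chi$. For $w\ne\pm w_1$, a second differentiation and (5.3) give
$$-(BB'')(G(w))=(1-v)(\chi^2-t\chi\chi')+v\chi\chi'-\chi\chi''t'^2. \tag{5.6}$$

If $|w|<|w_1|$, then $t>t_1$ by Lemma 5.1. Here $\chi\chi'=1$ and $\chi''<0$. The right-hand side of (5.6) is therefore at least
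$$(1-v)(\alpha+t-t_1)+v\ge1 .$$

If $|w|>|w_1|$, then $t<t_1$ and $v\le v_1$. Here
$$\chi\chi'=t/t_1,\qquad\chi^2-t\chi\chi'=\alpha,\qquad\chi\chi''\le1/t_1 .$$
By (5.4), the right-hand side of (5.6) is at least
$$(1-v)\alpha-vt^2/t_1\ge(1-v_1)\alpha-v_1t_1=1 .$$

Thus $B$ is positive and $C^1$, and $B''\le-1/B$ except at two points at most. Suppose that the set $\{B<I\}$ is nonempty, and take one of its component intervals. On this interval,
$$(B-I)''\le\frac1I-\frac1B<0$$
outside the exceptional points, so $B-I$ is concave. It tends to zero at both ends of the interval; at an end equal to $0$ or $1$ this follows from $0<B<I$. Hence $B-I\ge0$ on the interval, a contradiction. ∎

We can now prove the inequality used in Section 3. It says that conditioning on $W$, followed by the monotone transformation of $W$ to a standard normal variable, contracts both terms of the Gaussian Sobolev norm.

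**THEOREM 5.1.** *Let $K\in\mathcal K$, and let $\xi$ be a bounded $C^1$ function with a bounded derivative. Put*
$$\eta(w)=E_w\,\xi(X),\qquad\tilde\xi=\eta\circ G^{-1}\circ\Phi .$$
*Then $\tilde\xi$ is a bounded $C^1$ function, and*
$$\int\tilde\xi^2\,d\Phi\le\int\xi^2\,d\Phi,\qquad\int\tilde\xi'^2\,d\Phi\le\int\xi'^2\,d\Phi. \tag{5.7}$$
*The first inequality is strict unless $\xi$ is constant.*

**Proof.** The first inequality is Jensen's. Equality forces $\xi$ to be constant on $(w-b,w+b)$ for almost every $w$, and hence on the line.

For the second inequality, let $p_w$ be the conditional density of $X$, and put
$$P(x,w)=P_w(X>x)=P_w(Z<w-x).$$
This function is locally Lipschitz in $w$. By (5.1), for $w\ne x\pm b$ its derivative is
$$\beta(x,w):=\partial_wP(x,w)=p_w(x)-\operatorname{Cov}_w(X,\mathbf 1\{X>x\}).$$
Since $k$ is log-concave, the densities $p_w(x)\propto\varphi(x)k(w-x)$ have monotone likelihood ratio. Therefore $\beta\ge0$.

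Differentiating $\eta(w)=E_w\,\xi(w-Z)$, we see that $\eta$ is $C^1$ and that
$$\eta'(w)=E_w\,\xi'(X)-\operatorname{Cov}_w(X,\xi(X))=\int\xi'(x)\beta(x,w)\,dx .$$
The same calculation for the identity function gives $\int\beta(x,w)\,dx=1-v(w)$. By the Cauchy–Schwarz inequality,
$$\eta'(w)^2\le(1-v(w))\int\xi'(x)^2\beta(x,w)\,dx. \tag{5.8}$$

The function $M$ of (5.2) vanishes at $\pm\infty$. Integration by parts and $EZ=0$ give
$$\int M(w)\beta(x,w)\,dw=\int wg(w)P(x,w)\,dw=E[W\mathbf 1\{X>x\}]=\varphi(x). \tag{5.9}$$

At the point $y$ with $\Phi(y)=G(w)$, the derivative of $G^{-1}\circ\Phi$ is $I(G(w))/g(w)$. Using (5.8), Lemma 5.2, (5.2) and (5.9) in turn, we obtain
$$\begin{aligned}\int\tilde\xi'^2\,d\Phi&=\int\Big(\frac{I(G(w))}{g(w)}\Big)^2\eta'(w)^2g(w)\,dw\\&\le\iint\xi'(x)^2\,(1+t(w))\,g(w)\,\beta(x,w)\,dw\,dx\\&=\int\xi'(x)^2\varphi(x)\,dx .\end{aligned}$$
This is the second inequality in (5.7). ∎
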